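\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}

\title{The Cost of Multilevel Estimation of Normalizing Constants in the Small Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel sequential Monte Carlo (SMC) estimates the normalizing constant of a Bayesian inverse problem at nearly the Monte Carlo rate. Its analysis assumes uniformly mixing kernels, and the constants are exponential in the inverse noise variance. This article determines how the cost of the forward solves depends on the noise level $\sigma$, with no assumption on mixing or on the shape of the posterior. Let there be $m$ observations, and let a solve of accuracy $\delta$ cost $\delta^{-\lambda}$. For analytic forward maps of infinitely many variables with summable sensitivities, which include the elliptic model problem, relative error $\varepsilon$ is obtained at cost $\sigma^{-\lambda-o(1)}\varepsilon^{-2}$ when $\lambda<2$. The estimator has no discretization bias, and its exponent in $\sigma$ is that of a single solve. If only finitely many derivatives are bounded, the optimal exponent is $\max\{\lambda,m\}$. For H\"older maps of finitely many variables, matching upper and lower bounds are proved jointly in $\varepsilon$ and $\sigma$.
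\end{abstract}

\section{Introduction}

Models based on partial differential equations are routinely calibrated and compared by Bayesian methods. The comparison rests on a normalizing constant, and every evaluation of its integrand requires a numerical solution of the equation. More accurate data make this calculation harder in two ways: the posterior occupies less of the prior, and the equation must be solved on a finer mesh.

Let $\mu$ be a prior on a space $E$, let $\cG:E\to\bbR^m$ be a forward map, and suppose that $Y=\cG(U)+\sigma\xi$ is observed, with $U\sim\mu$ and $\xi$ an independent standard Gaussian vector. The quantity to be estimated is
\begin{equation}\label{eq:Z}
Z(y)=\int_E\exp\Big(-\frac{|\cG(u)-y|^2}{2\sigma^2}\Big)\mu(du).
\end{equation}
The map $\cG$ is available through a solver which reaches accuracy $\delta$ at cost $\delta^{-\lambda}$. In the usual multilevel notation, with error $h^{\beta/2}$ and work $h^{-\zeta}$ on a mesh of width $h$, one has $\lambda=2\zeta/\beta$.

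Multilevel Monte Carlo \cite{giles} was combined with SMC samplers in \cite{beskos}. Del Moral, Jasra, Law and Zhou \cite{djlz} extended that method to normalizing constants, and obtained relative error $\varepsilon$ at cost $C\varepsilon^{-2}|\log\varepsilon|$ when $\lambda<2$. Their constant depends on a minorization constant of the mutation kernels. It also depends on the ratio of the supremum to the infimum of the likelihood, which here is of size $\exp(c/\sigma^2)$. The result therefore leaves open what informative data really cost.

Existing approaches to that regime either pay a power of $1/\sigma$ or make an assumption on the posterior. Sampling from the prior, as in \cite{sst}, typically needs of order $\sigma^{-m}$ draws \cite{agapiou,cd}. Laplace approximations avoid this when there is one non-degenerate mode in finite dimension \cite{ssw}. Tempering can be interleaved with mesh refinement \cite{latz}, but polynomial bounds for SMC, such as \cite{lefay,lee}, assume global or local mixing. A global surrogate for $\cG$ needs no such assumption \cite{cds,ss}. With infinitely many variables and algebraically decaying sensitivities, however, it converges only algebraically, even when $\cG$ is analytic \cite{adm}. The closest minimax result known to us is that of Holzm\"uller and Bach \cite{hb}, which concerns worst-case smooth potentials in finite dimension, evaluated exactly.

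Our main result is that, for analytic models, the concentration of the posterior costs almost no solves. Suppose that $|\partial^\nu\cG|\le|\nu|!\,b^\nu$ with $\sum_jb_j<\infty$, as holds for the elliptic problem of \cite{djlz}, and let $\lambda<2$. We construct an unbiased estimator of \eqref{eq:Z} which has relative variance $\cO(\varepsilon^2)$ at \emph{every} $y$ with $Z(y)\ge e^{-I}$. For each $\tau>0$ its solves cost at most
\[
C_\tau\,e^{\tau I}\sigma^{-\lambda-\tau}\varepsilon^{-2}.
\]
Importance sampling from the prior can need $e^{I}$ solves. Data from the model have $I\lesssim m\log(1/\sigma)$, and the bound then reads $\sigma^{-\lambda-o(1)}\varepsilon^{-2}$. The posterior may be multimodal or concentrate near a singular set. The conclusion is false for $b_j=1/j$.

Analyticity is essential here. For a fixed small relative error, averaged over data from the model, we show that the least cost over all randomized algorithms is $\sigma^{-\chi+o(1)}$, with $\chi$ as follows.
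\begin{center}
\begin{tabular}{ll}
Forward map & $\chi$\\ \hline
analytic, infinitely many variables & $\lambda$\\
$r$ derivatives, $K$ variables, $s=K/r$ & $\max\{\lambda,\ m(s+\lambda)/(s+m)\}$\\
$r$ derivatives, infinitely many variables & $\max\{\lambda,m\}$
\end{tabular}
\end{center}
For the second row we determine the cost jointly in $\varepsilon$ and $\sigma$, up to a constant if $\lambda\notin\{2,m\}$ and up to logarithms otherwise. When $m>\lambda$ its exponent is smaller than both that of sampling alone, $m$, and that of a surrogate alone, $s+\lambda$. The last two rows also hold for total running time. The first concerns the solves only; see Section \ref{sec:time}.

The analytic estimator draws many dependent prior samples from one random discrete cube of moderate dimension. Hypercontractivity shows that such a cube represents even very rare sets fairly. Analyticity shows that a small part of the cube determines $\cG$ on all of it. These random cubes come from the analysis of Boolean functions \cite{peres,amireddy}, where a sampling lemma based on hypercontractivity is also used; \cite{raz,kr} prove related results on the sphere. The interpolation is the anchored decomposition \cite{ksww}, and the discretization bias is removed in the manner of \cite{rg}. Our other estimator is the product estimator of \cite{djlz}, with the noise inflated by the discretization error as in \cite{ks}. It is related to selective refinement \cite{ehm} and to hybrid surrogate methods \cite{lixiu}. The lower bounds use the bump function method \cite{novak}. To our knowledge the cost bounds, and the use of random cubes to save forward solves, are new.

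Section \ref{sec:est} defines the two estimators. Section \ref{sec:theory} states the error bounds, deduces the costs and gives the lower bounds. Section \ref{sec:ex} returns to the elliptic example. The longer proofs are in the appendices.

\section{Estimation}\label{sec:est}

\subsection{Notations}

Take $E=[-1,1]^{\bbN}$ with the product topology, and let $\mu$ be the product of uniform laws. Integrals are denoted by $\mu(f)$, the Euclidean norm by $|\cdot|$, and the centred Gaussian density on $\bbR^m$ with covariance $t^2\,\mathrm{Id}$ by $\phi_t$. Always $\lambda>0$, $0<\sigma\le1$ and $0<\varepsilon\le1/2$. The density of $Y$ is $p(y)=(2\pi\sigma^2)^{-m/2}Z(y)$, and estimators $\widehat Z$ and $\widehat p$ are related by the same factor.

An \emph{algorithm} is given $y$, $\sigma$ and $\varepsilon$. It chooses pairs $(u,\delta)\in E\times(0,1]$, adaptively and possibly at random. For each pair it receives an approximation $\cG_\delta(u)$ of $\cG(u)$ and is charged $\delta^{-\lambda}$; this is a \emph{solve}. The expected total charge, maximized over $y$ and over the forward maps and solvers under consideration, is written $\COST$. The mean relative error for data from the model is
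\[
\err=\int\bbE\Big|\frac{\widehat Z(y)}{Z(y)}-1\Big|\,p(y)\,dy=\int\bbE|\widehat p(y)-p(y)|\,dy ,
\]
where $\bbE$ refers to the randomness of the algorithm. Finally, put
\[
\psi(x)=x^2\quad(0\le x\le1),\qquad \psi(x)=x^m\quad(x\ge1).
\]

\subsection{Algorithm with Inflated Noise}\label{sec:smc}

Fix $\delta_0\in(0,1]$ and let $\delta_l=2^{-l}\delta_0$. Put $F_l=\cG_{\delta_l}$ for $l\ge1$. Let $F_0$ be a surrogate with $\sup_E|F_0-\cG|\le\delta_0$ which, once built, requires no further solves. Define
\[
\sigma_l^2=\sigma^2+\delta_l^2,\qquad \kappa_l(u)=\phi_{\sigma_l}(y-F_l(u)),\qquad G_l=\kappa_{l+1}/\kappa_l .
\]
Draw $N_0$ independent particles from the law proportional to $\kappa_0\mu$. Given the $N_l$ particles of level $l$, with empirical measure $\eta_l^{N_l}$, obtain those of level $l+1$ by $N_{l+1}$ independent draws among them, with probabilities proportional to $G_l$. The estimator is
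\begin{equation}\label{eq:est1}
\widehat p=\mu(\kappa_0)\prod_{l=0}^{L-1}\eta_l^{N_l}(G_l).
\end{equation}
This is the sampler of \cite{djlz} for the targets $\kappa_l\mu$, with the mutation steps left out.

\subsection{Random Cubes}\label{sec:cubes}

Let $b=(b_j)$ be positive and summable. A point $u\sim\mu$ can be written as
\[
u_j=\sum_{i\ge1}2^{-i}x_{(j,i)}
\]
with independent uniform signs $x_a$, $a\in\bbN^2$, which we call digits. Give the digit $a=(j,i)$ the weight $w_a=2^{-i}b_j$. For $\rho\in(0,1/2]$ choose a finite set $H\subset\bbN^2$, of size $n_\rho$, with
\begin{equation}\label{eq:tail}
\sum_{a\notin H}w_a\le\rho/2 .
\end{equation}

Fix an integer $k$. For each $a\notin H$ draw independently a uniform sign $\omega_a$ and a uniform index $c(a)\in\{1,\dots,k\}$. For $z\in\{\pm1\}^H$ and $\theta\in\{\pm1\}^k$, let $u(z,\theta)\in E$ be the point with digits
\[
x_a=z_a\quad(a\in H),\qquad x_a=\omega_a\theta_{c(a)}\quad(a\notin H).
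\]
This family of points is a \emph{random cube}, and the pairs $(z,\theta)$ are its vertices. A uniformly chosen vertex gives a point with law $\mu$.

For $S\subset\{1,\dots,k\}$ let $\theta^S$ equal $-1$ on $S$ and $1$ elsewhere. Given an integer $1\le D\le k$ and $\delta_0\in(0,1]$, put
\[
B=\sum_{q=0}^D2^q\binom kq\le\Big(\frac{2ek}{D}\Big)^D,\qquad \delta'=\frac{\delta_0}{2B},
\]
and define a surrogate on the vertices by
\begin{equation}\label{eq:sur}
F_0(z,\theta^S)=\sum_{T\subset S,\ |T|\le D}\ \sum_{T'\subset T}(-1)^{|T\setminus T'|}\,\cG_{\delta'}\big(u(z,\theta^{T'})\big).
\end{equation}
It is determined on the whole cube by at most $2^{n_\rho}B$ solves, none of which depends on $y$.

\subsection{Estimator with no Discretization Bias}\label{sec:new}

Fix $I\ge1$, and put $\delta_0=\sigma/\sqrt I$ and $\delta_l=2^{-l}\delta_0$. On the vertices of a cube let $F_0$ be given by \eqref{eq:sur}, and let $F_l=\cG_{\delta_l}(u(z,\theta))$ for $l\ge1$. Define
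\[
\bar\kappa_l=\exp\Big(-\frac{|F_l-y|^2}{2\sigma^2}\Big)+e^{-I}.
\]
Choose $L\in\bbN\cup\{\infty\}$, an integer $N_0$, and positive reals $N_1,N_2,\dots$ with $\sum_{l\le L}N_l<\infty$.
\begin{enumerate}
\item Draw $N_0$ independent random cubes and build $F_0$ on each.
\item In each cube draw $M=\lceil e^I\rceil$ independent uniform vertices. Let $\mu^{N_0}$ be the empirical measure of these $N_0M$ vertices.
\item Independently for $1\le l\le L$, draw a Poisson number $\tilde N_l$ with mean $N_l$. Then draw independent $U_l^1,\dots,U_l^{\tilde N_l}$ from the law proportional to $\bar\kappa_0\mu^{N_0}$.
\end{enumerate}
The estimator is the collapsing sum
\begin{equation}\label{eq:est2}
\widehat Z=\mu^{N_0}(\bar\kappa_0)\Big(1+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{\tilde N_l}\frac{\bar\kappa_l-\bar\kappa_{l-1}}{\bar\kappa_0}(U_l^i)\Big)-e^{-I}.
\end{equation}
Almost surely it has finitely many terms, even for $L=\infty$. Like the collapsing sum in \cite{djlz}, it can be negative.

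\section{Theory}\label{sec:theory}

\subsection{Relative Error Bounds}

The first hypothesis below is always in force. The other two are alternative descriptions of the forward map.
\begin{itemize}
\item[(\textbf{A1})] The maps $\cG$ and $\cG_\delta$ are measurable, $\sup_E|\cG|\le1$, and $\sup_E|\cG_\delta-\cG|\le\delta$ for every $\delta\in(0,1]$.
\item[(\textbf{A2})] $\cG$ depends only on $u_1,\dots,u_K$ and has $C^r$ (H\"older) norm at most $R_0$, where $r>0$ and $0<R_0\le1$. We write $s=K/r$.
\item[(\textbf{A3})] $\cG$ is continuous, and smooth in every finite set of variables. For a positive sequence $b$ with $\sum_jb_j<\infty$, and every finitely supported multi-index $\nu$,
\[
\sup_E|\partial^\nu\cG|\le|\nu|!\,b^\nu .
\]
\end{itemize}
The discretization error $\cG_\delta-\cG$ need not be smooth. Theorems \ref{th:1} and \ref{th:2} are proved in Appendices \ref{app:1} and \ref{app:2}.

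\begin{theorem}\label{th:1}
Assume (A1). There is a constant $C$, depending only on $m$, such that the estimator \eqref{eq:est1} satisfies, for all $L\ge1$ and $N_0,\dots,N_{L-1}\ge1$,
\[
\err\le C\Big(\sum_{l=0}^{L-1}\sqrt{\frac{\psi(\delta_l/\sigma)}{N_l}}+\sqrt{\psi(\delta_L/\sigma)}\Big).
\]
\end{theorem}

\begin{theorem}\label{th:2}
Assume (A1) and (A3). Let $\rho^D\le\delta_0/2$ and $N_0\ge e^{8I^2/k}$. There is an absolute constant $C$ such that, for every $y\in\bbR^m$, the estimator \eqref{eq:est2} satisfies
\[
\bbE\Big[\Big(\frac{\widehat Z-Z}{Z+e^{-I}}\Big)^2\Big]\le C\Big(\frac{e^{8I^2/k}}{N_0}+\sum_{l=1}^L\frac{4^{-l}}{N_l}+4^{-L}\Big).
\]
If $L=\infty$ then $\bbE[\widehat Z]=Z$.
\end{theorem}

\subsection{Cost Analysis}

The following is the main result.

\begin{corollary}\label{cor:an}
Assume (A1) and (A3), and let $\tau>0$. There is a constant $C$, depending only on $\tau$, $b$ and $\lambda$, with the following property. For all $m$, $\sigma$, $\varepsilon$ and $I\ge1$, the parameters of \eqref{eq:est2} can be chosen so that
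\begin{equation}\label{eq:mse}
\bbE[(\widehat Z-Z)^2]\le\varepsilon^2(Z+e^{-I})^2\qquad\text{for every }y\in\bbR^m,
\end{equation}
and
\begin{equation}\label{eq:cost}
\COST\le C\,e^{\tau I}\sigma^{-\lambda-\tau}
\begin{cases}
\varepsilon^{-2}, & \lambda<2,\\
\varepsilon^{-2}|\log\varepsilon|^2, & \lambda=2,\\
\varepsilon^{-\lambda}, & \lambda>2.
\end{cases}
\end{equation}
When $\lambda<2$ the estimator is unbiased for every $y$.
\end{corollary}

\begin{proof}
For a value of $\rho$ to be fixed below, take
\[
D=\Big\lceil\frac{\log(2/\delta_0)}{\log(1/\rho)}\Big\rceil,\qquad k=D+\lfloor I^2/D\rfloor,\qquad N_0=\lceil e^{8D}\varepsilon^{-2}\rceil .
\]
Then $I^2/k\le D$. Take $L=\infty$ if $\lambda<2$, and $L=\lceil\log_2(1/\varepsilon)\rceil$ otherwise. Put
\[
K_L=\sum_{l=1}^L2^{l(\lambda-2)/2},\qquad N_l=\varepsilon^{-2}K_L2^{-l(\lambda+2)/2}.
\]
Each of the three terms in Theorem \ref{th:2} is at most $\varepsilon^2$. This gives \eqref{eq:mse} after dividing $\varepsilon$ by an absolute constant.

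The solves of step 3 have expected cost at most $2\sum_lN_l\delta_l^{-\lambda}=2\delta_0^{-\lambda}\varepsilon^{-2}K_L^2$, which produces the three cases of \eqref{eq:cost}. One cube costs at most $2^{n_\rho}B(2B/\delta_0)^\lambda$, and
\[
B\le\big(2e(1+I^2/D^2)\big)^D\le(e+I/D)^{3D}.
\]
Hence, with $C$ depending only on $\lambda$,
\begin{equation}\label{eq:explicit}
\COST\le C\Big(\frac{\sqrt I}{\sigma}\Big)^{\lambda}\varepsilon^{-2}\Big(2^{n_\rho}(e+I/D)^{(11+3\lambda)D}+K_L^2\Big).
\end{equation}
For $0<a\le1$ and $x\ge0$ one has $\log(e+x)\le ax+\log(e/a)$. Therefore
\[
D\log(e+I/D)\le aI+\Big(1+\frac{\log(2\sqrt I/\sigma)}{\log(1/\rho)}\Big)\log(e/a).
\]
Choose $a$ with $(11+3\lambda)a\le\tau/2$, and then $\rho$ with $(11+3\lambda)\log(e/a)\le\tau\log(1/\rho)$. The number $n_\rho$ is now a constant, and the remaining powers of $I$ are at most $Ce^{\tau I/2}$.
\end{proof}

\begin{rem}\label{rem:typ}
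Let $I=(m+1)\log(e/\sigma)$. On the set $\{Z<e^{-I}\}$ one has $p\le\sigma$, and $\mathbb P(|Y|>2)\le m\sigma^2$. Thus, for fixed $m$, data from the model satisfy $Z(Y)\ge e^{-I}$ with probability $1-\cO(\sigma)$. For such data \eqref{eq:mse} bounds the relative error, and the prefactor in \eqref{eq:cost} is $\sigma^{-\lambda-o(1)}$.
\end{rem}

For finite smoothness the cost is described by
\begin{equation}\label{eq:Psi}
\Psi(\varepsilon,\sigma)=\sup_{\varepsilon\sigma\le t\le1}\ t^{-\lambda}\min\big\{t^{-s},\ \varepsilon^{-2}\psi(t/\sigma)\big\}.
\end{equation}
The features of $\cG$ of amplitude $t$ can be either resolved, with $t^{-s}$ solves, or sampled, with $\varepsilon^{-2}\psi(t/\sigma)$ solves. For example, if $\lambda<\min\{2,m\}$ then
\[
\Psi=\begin{cases}
(\varepsilon^{-2}\sigma^{-m})^{(s+\lambda)/(s+m)}, & \sigma^s\le\varepsilon^2,\\
(\varepsilon^{-2}\sigma^{-2})^{(s+\lambda)/(s+2)}, & \sigma^s\ge\varepsilon^2.
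\end{cases}
\]
Constants in statements about (A2) may depend on $m$, $K$, $r$, $R_0$ and $\lambda$.

\begin{corollary}\label{cor:hol}
Assume (A1) and (A2). The estimator \eqref{eq:est1} achieves $\err\le\varepsilon$ with
\[
\COST\le C\,\Psi(\varepsilon,\sigma)
\begin{cases}
1, & \lambda\notin\{2,m\},\\
|\log(\varepsilon\sigma)|^3, & \lambda\in\{2,m\}.
\end{cases}
\]
Under (A1) alone the same holds with $\Psi=\varepsilon^{-2}\sigma^{-\max\{\lambda,m\}}+(\varepsilon\sigma)^{-\lambda}$.
\end{corollary}

\begin{proof}
Under (A2), let $\delta_0\in[\varepsilon\sigma,1]$ be the unique $t$ at which the two entries of the minimum in \eqref{eq:Psi} agree. Divide $[-1,1]^K$ into cubic cells whose side is a small multiple of $\delta_0^{1/r}$. On each cell let $F_0$ be the tensor product interpolant, of degree $\lceil r\rceil-1$ in each variable, of solves with accuracy $c\delta_0$. The Lebesgue constant does not depend on the size of the cell. So Taylor's theorem gives $\sup|F_0-\cG|\le\delta_0$ for small $c$, at cost $C\delta_0^{-s-\lambda}\le C\Psi$. Under (A1) alone take $\delta_0=1$ and $F_0=0$.

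Let $L$ be the first level with $\delta_L\le c\varepsilon\sigma$, where $c\le1/2$ makes the last term in Theorem \ref{th:1} at most $\varepsilon/2$. For $l<L$ put
\[
a_l=\varepsilon^{-2}\psi(\delta_l/\sigma)\delta_l^{-\lambda},\qquad A=\sum_{l<L}a_l^{1/3},\qquad N_l=\big\lceil C\varepsilon^{-2}\psi(\delta_l/\sigma)A^2a_l^{-2/3}\big\rceil .
\]
For large $C$, Theorem \ref{th:1} gives $\err\le\varepsilon$. The numbers being rounded are bounded below, so $\sum_{l<L}N_l\delta_{l+1}^{-\lambda}\le CA^3$. Since $c\varepsilon\sigma<\delta_l\le\delta_0$, each $a_l$ is at most $C\Psi$. If $\lambda\notin\{2,m\}$, the sequence $a_l$ is geometric with ratio different from one on each side of $\delta_l=\sigma$, and so $A^3\le C\Psi$. In any case $A^3\le CL^3\Psi$.
\end{proof}

\subsection{Lower Bounds}

The next theorem is proved in Appendix \ref{app:3}. It applies to any algorithm that works for all solvers satisfying (A1), whatever kernels, schedules or surrogates it uses.

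\begin{theorem}\label{th:3}
There are $\varepsilon_0>0$, depending only on $m$, and $c>0$ such that (i) and (ii) hold whenever $\varepsilon<\varepsilon_0$ and $\varepsilon\sigma\le c$.
\begin{itemize}
\item[(i)] If $\err\le\varepsilon$ for all $\cG$ satisfying (A2), then $\COST\ge c\,\Psi(\varepsilon,\sigma)$.
\item[(ii)] If $\err\le\varepsilon$ for all constant $\cG$, then $\COST\ge c\,(\varepsilon\sigma)^{-\lambda}$.
\item[(iii)] Let $m=1$ and take $b_j=1/j$ in (A3) in place of a summable sequence. There are $c',C>0$ and sequences $\sigma_n\to0$ and $I_n\le C\log(1/\sigma_n)$ along which every algorithm satisfying \eqref{eq:mse} on this class, with $\varepsilon=1/20$, has $\COST\ge\sigma_n^{-\lambda-c'}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:exp}
Fix $m$ and $\varepsilon<\varepsilon_0$. As $\sigma\to0$, the least $\COST$ at which $\err\le\varepsilon$ can be guaranteed is $\sigma^{-\chi+o(1)}$, where
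\begin{itemize}
\item[(a)] $\chi=\lambda$ under (A3);
\item[(b)] $\chi=\max\{\lambda,\,m(s+\lambda)/(s+m)\}$ under (A2);
\item[(c)] $\chi=\max\{\lambda,m\}$ if the bounds in (A3) are imposed only for $|\nu|\le r$, for any fixed integer $r\ge1$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $R=1+\sqrt m+\sqrt{2\log(3/\varepsilon)}$, so that $\mathbb P(|Y|>R)\le\varepsilon/3$. Return $0$ if $|y|>R$. Otherwise apply Corollary \ref{cor:an} with accuracy $\varepsilon/3$ and $I=m\log(eR/\sigma)$. Since $\int_{|y|\le R}(2\pi\sigma^2)^{-m/2}e^{-I}dy\le1$, this gives $\err\le\varepsilon$. The lower bound is Theorem \ref{th:3}(ii).

(b) The two entries in \eqref{eq:Psi} cross at $t\asymp\sigma^{m/(m+s)}$. Up to a constant, the supremum is attained there or at $t=\sigma$. Now use Corollary \ref{cor:hol} and Theorem \ref{th:3}(i).

(c) The upper bound is the last statement of Corollary \ref{cor:hol}. For every $K$ the class contains that of (A2), with $R_0=\min\{1,b_1,\dots,b_K\}^r$. Let $K\to\infty$ in (b).
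\end{proof}

\subsection{Running Time}\label{sec:time}

So far only solves have been charged. Now charge also one unit for each arithmetic operation, comparison, elementary function, uniform draw, and computation of the real roots of a univariate polynomial of bounded degree. Generating the coordinates that a solver reads counts as part of the solve.

With $F_0=0$, the overhead of \eqref{eq:est1} is that of resampling, which is at most a logarithmic factor. Under (A2) one must also integrate and sample the surrogate posterior. Appendix \ref{app:4} shows that this is affordable.

\begin{prop}\label{prop:time}
Under (A1) and (A2), $\err\le\varepsilon$ can be achieved in total time $C(\Psi(\varepsilon,\sigma)+\varepsilon^{-2})\log^C(e/(\varepsilon\sigma))$.
\end{prop}

The estimator \eqref{eq:est2} is different. It evaluates each surrogate $e^I$ times, so it saves solves but not arithmetic. For a guarantee at all data, some such term is unavoidable under a standard hypothesis.

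\begin{rem}
Let $b_j=j^{-2}$. Suppose that, for explicit polynomials satisfying (A3), \eqref{eq:mse} with $\varepsilon=1/20$ could be achieved in $\cO(e^{\tau I}\sigma^{-C})$ bit operations for every $\tau>0$. Then the randomized exponential time hypothesis would fail. To see this, take a 3-SAT formula in $n$ variables, with at most $8n^3$ clauses. Let $Q$ be the sum over clauses of the product over literals of $(1\mp u_j)^d$, with the minus sign for an unnegated variable and $d=\lceil\log_2(24n^4)\rceil$. If the formula is unsatisfiable then $Q\ge1$ everywhere. Otherwise $Q\le1/(3n)$ on the box of side $1/8$ at a satisfying corner, which has measure $16^{-n}$. The map $\cG=aQ$ satisfies (A3) for some $a=e^{-\cO(\log^2n)}$. With $y=0$ and $\sigma=a/(3\sqrt n)$, the two cases give $Z\le e^{-9n/2}$ and $Z\ge16^{-n}e^{-1/2}$. An estimator with $I=4n$ distinguishes them.
\end{rem}

We do not prove that the exponent in Corollary \ref{cor:exp}(a) can be attained in total running time for data from the model. Nor do we claim that the factor $\varepsilon^{-2}$ in \eqref{eq:cost} is optimal when $\lambda<2$.

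\section{Example}\label{sec:ex}

\subsection{Setup}

We take the inverse problem of \cite{djlz}, allowing infinitely many parameters. On a bounded domain $\Omega\subset\bbR^d$, let $\mathsf p(u)\in V=H_0^1(\Omega)$ solve
\[
-\nabla\cdot(\hat u\nabla\mathsf p)=f,\qquad \hat u=\bar u+\sum_{j\ge1}u_j\vartheta_j,\qquad \inf\bar u-\sum_j\|\vartheta_j\|_\infty\ge u_*>0,
\]
with $f\in V^*$ and $\|v\|_V=\|\nabla v\|_{L^2}$. The forward map is $\cG(u)=\mathcal L\mathsf p(u)$ for a bounded linear map $\mathcal L:V\to\bbR^m$. Rescale $\mathcal L$, $y$ and $\sigma$ together so that $\|\mathcal L\|\,\|f\|_{V^*}\le u_*$.

\subsection{Verification of Assumptions}

Put $b_j=\|\vartheta_j\|_\infty/u_*$. The ellipticity condition makes this sequence summable. Differentiating the weak formulation gives
\[
\|\partial^\nu\mathsf p\|_V\le\sum_j\nu_jb_j\|\partial^{\nu-e_j}\mathsf p\|_V ,
\]
and induction gives the well-known estimate $\|\partial^\nu\mathsf p\|_V\le|\nu|!\,b^\nu\|f\|_{V^*}/u_*$ of \cite{cds}. The solution is Lipschitz in $\hat u\in L^\infty$, and hence continuous on $E$. Thus (A3) holds with no condition beyond ellipticity.

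Any discretization with uniform error $\cO(h^{\beta/2})$ in $\cG$ and work $\cO(h^{-\zeta})$, including the truncation of the series, gives (A1) with $\lambda=2\zeta/\beta$. In the one-dimensional setting of \cite{djlz} one has $\beta=2$, $\zeta=1$ and $m=2$. Corollary \ref{cor:an} and Remark \ref{rem:typ} then give an unbiased estimator of the continuum normalizing constant whose solves cost $\sigma^{-1-o(1)}\varepsilon^{-2}$. The sampler of Section \ref{sec:smc} with $F_0=0$ costs $\cO(\sigma^{-2}\varepsilon^{-2})$ and has little overhead. Neither uses a Markov kernel.

\appendix

\section{Proofs for Theorem \ref{th:1}}\label{app:1}

Put $\kappa_\infty=\phi_\sigma(y-\cG)$.

\begin{lemma}\label{lem:chi}
For every $u\in E$, $\int(\kappa_\infty-\kappa_l)^2/\kappa_l\,dy\le C\psi(\delta_l/\sigma)$, with $C$ depending only on $m$.
\end{lemma}

\begin{proof}
Let $x=\delta_l/\sigma$. A Gaussian integration gives
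\[
1+\int\frac{(\kappa_\infty-\kappa_l)^2}{\kappa_l}dy=\Big(\frac{(1+x^2)^2}{1+2x^2}\Big)^{m/2}\exp\Big(\frac{|F_l(u)-\cG(u)|^2}{\sigma^2(1+2x^2)}\Big).
\]
As $|F_l-\cG|\le\sigma x$, this is at most $e^{(m/2+1)x^2}$ for $x\le1$, and at most $2^{m/2}e^{1/2}x^m$ for $x\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Fix $y$. Define the unnormalized measures before and after each sampling step by
\[
\bar\gamma_0=\kappa_0\mu,\qquad \gamma_l=\bar\gamma_l(1)\,\eta_l^{N_l},\qquad \bar\gamma_{l+1}(f)=\gamma_l(G_lf).
\]
Then $\widehat p=\bar\gamma_L(1)$. Given the past, the particles of level $l$ are independent with law $\bar\gamma_l/\bar\gamma_l(1)$. By induction, $\bbE[\bar\gamma_l(f)]=\mu(\kappa_lf)$ for $f\ge0$.

Let $f_l=\kappa_\infty/\kappa_l$. Then $\bar\gamma_0(f_0)=p$ and $\gamma_l(f_l)=\bar\gamma_{l+1}(f_{l+1})$. Since $\gamma_l$ and $\bar\gamma_l$ have equal mass,
\begin{equation}\label{eq:tele}
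\widehat p-p=\sum_{l=0}^{L-1}(\gamma_l-\bar\gamma_l)(f_l-1)+\bar\gamma_L(1-f_L).
\end{equation}
Given the past, the $l$th summand is centred, with variance at most $\bar\gamma_l(1)\bar\gamma_l((f_l-1)^2)/N_l$. Two applications of the Cauchy--Schwarz inequality give
\[
\bbE|(\gamma_l-\bar\gamma_l)(f_l-1)|\le N_l^{-1/2}\,\mu(\kappa_l)^{1/2}\,\mu\Big(\frac{(\kappa_\infty-\kappa_l)^2}{\kappa_l}\Big)^{1/2}.
\]
The last term of \eqref{eq:tele} satisfies the same bound with $l=L$ and without the factor $N_l^{-1/2}$. Integrate over $y$ and apply Cauchy--Schwarz once more. The result follows from $\int\mu(\kappa_l)dy=1$ and Lemma \ref{lem:chi}.
\end{proof}

\section{Proofs for Theorem \ref{th:2}}\label{app:2}

We use the two-function form of the Bonami--Beckner inequality \cite[Chapters 9 and 10]{od}. Let $(x_a,x'_a)$ be independent pairs of uniform signs with $\bbE[x_ax'_a]=\varrho\in[-1,1]$. Then, for bounded measurable $f$ and $g$,
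\begin{equation}\label{eq:hyper}
\bbE[f(x)g(x')]\le\|f\|_{1+|\varrho|}\|g\|_{1+|\varrho|}.
\end{equation}
It is usually stated for finitely many signs and $\varrho\ge0$. Negative $\varrho$ follows on replacing $x'$ by $-x'$, and countably many signs by martingale convergence.

\begin{lemma}\label{lem:cube}
Let $\kappa:E\to[0,1]$ be measurable with $\mu(\kappa)\ge e^{-J}$. Let $X$ be the average of $\kappa$ over all vertices of a random cube. Then
\[
\bbE[X]=\mu(\kappa),\qquad \bbE[X^2]\le2e^{2J^2/k}\mu(\kappa)^2 .
\]
\end{lemma}

\begin{proof}
Regard $\kappa$ as a function of the digits, and let $f$ be its average over the digits in $H$. Then $0\le f\le1$, and $f$ has mean $v=\mu(\kappa)$. Also $X=2^{-k}\sum_\theta f(x(\theta))$, where $x_a(\theta)=\omega_a\theta_{c(a)}$. For fixed $\theta$ these are independent uniform signs, which gives the mean.

For fixed $\theta,\theta'$ the pairs $(x_a(\theta),x_a(\theta'))$ are independent over $a$, with correlation $\varrho=k^{-1}\sum_c\theta_c\theta'_c$. Since $f^{1+|\varrho|}\le f$, \eqref{eq:hyper} gives
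\[
\bbE[f(x(\theta))f(x(\theta'))]\le v^{2/(1+|\varrho|)}\le v^{2-2|\varrho|}\le v^2e^{2J|\varrho|}.
\]
For independent uniform $\theta,\theta'$, the number $\varrho$ is the mean of $k$ independent signs. The average of $e^{2J|\varrho|}$ is therefore at most $2\cosh(2J/k)^k\le2e^{2J^2/k}$.
\end{proof}

\begin{lemma}\label{lem:sur}
Assume (A1), (A3) and $\rho^D\le\delta_0/2$. At every vertex of every cube,
\[
|F_0(z,\theta)-\cG(u(z,\theta))|\le\delta_0 .
\]
\end{lemma}

\begin{proof}
Fix $z$ and write $\|v\|_b=\sum_jb_j|v_j|$. The map $\theta\mapsto u(z,\theta)$ is affine, so
\[
u(z,\theta^S)=u(z,\theta^\emptyset)+\sum_{c\in S}v_c,\qquad \|v_c\|_b\le2\sum_{a\notin H:\,c(a)=c}w_a .
\]
By \eqref{eq:tail}, $\sum_c\|v_c\|_b\le\rho$. The parallelepiped spanned by these points lies in $E$, by convexity. Put
\[
\Delta_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\cG(u(z,\theta^{T'})),
\]
so that $\cG(u(z,\theta^S))=\sum_{T\subset S}\Delta_T$.

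Let $|T|=q$. If the $v_c$ are finitely supported, $\Delta_T$ is the integral over $[0,1]^q$ of the mixed derivative of $\cG$ in the directions $v_c$, $c\in T$. Expanding this derivative in coordinates and using (A3) gives
\[
|\Delta_T|\le q!\prod_{c\in T}\|v_c\|_b .
\]
In general, keep only the first $n$ coordinates of each $v_c$. The resulting parallelepiped still lies in $E$, and the bound passes to the limit $n\to\infty$ by continuity. Hence
\[
\sum_{|T|=q}|\Delta_T|\le\Big(\sum_c\|v_c\|_b\Big)^q\le\rho^q .
\]
Dropping the terms with $|T|>D$ thus changes $\cG(u(z,\theta^S))$ by at most $\rho^{D+1}/(1-\rho)\le\delta_0/2$. The double sum \eqref{eq:sur} has at most $B$ terms, so replacing $\cG$ by $\cG_{\delta'}$ adds an error of at most $B\delta'=\delta_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Put $\bar\kappa_\infty=\exp(-|\cG-y|^2/(2\sigma^2))+e^{-I}$ and $\bar Z=\mu(\bar\kappa_\infty)=Z+e^{-I}$.

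\medskip\noindent\textbf{Comparison of levels.} For $x\ge0$,
\[
xe^{-x^2/2}\le\sqrt{2I}\,(e^{-x^2/2}+e^{-I}).
\]
This is clear for $x\le\sqrt{2I}$. Beyond that point the left side is decreasing, so it is at most $\sqrt{2I}e^{-I}$. Therefore $v\mapsto\log(\exp(-|v-y|^2/(2\sigma^2))+e^{-I})$ is Lipschitz with constant $\sqrt{2I}/\sigma=\sqrt2/\delta_0$. By (A1) and Lemma \ref{lem:sur}, $|\log(\bar\kappa_l/\bar\kappa_\infty)|\le\sqrt2\,2^{-l}$ at every vertex, for all $l\ge0$. With an absolute constant $C$, it follows that
\begin{equation}\label{eq:lev}
\bar\kappa_0\le C\bar\kappa_\infty,\qquad |\bar\kappa_l-\bar\kappa_{l-1}|\le C2^{-l}\bar\kappa_0,\qquad |\bar\kappa_L-\bar\kappa_\infty|\le C2^{-L}\bar\kappa_\infty .
\end{equation}

\medskip\noindent\textbf{Error of steps 1 and 2.} The variable $W=\mu^{N_0}(\bar\kappa_\infty)$ is the mean of $N_0$ independent copies of $W_1$, the average of $\bar\kappa_\infty$ over $M$ random vertices of one cube. We have $\bbE[W_1]=\bar Z$. Lemma \ref{lem:cube} applies to $\bar\kappa_\infty/2$ with $J=2I$. Also $\mu(\bar\kappa_\infty^2)/M\le2\bar Ze^{-I}\le2\bar Z^2$. Separating the off-diagonal and diagonal terms of $W_1^2$ gives
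\[
\bbE[W_1^2]\le2e^{8I^2/k}\bar Z^2+2\bar Z^2\le4e^{8I^2/k}\bar Z^2 .
\]
Thus $\bbE[W]=\bar Z$, $\mathrm{Var}(W)\le4e^{8I^2/k}\bar Z^2/N_0$ and $\bbE[W^2]\le5\bar Z^2$.

\medskip\noindent\textbf{Error of step 3.} Condition on steps 1 and 2. The contributions of the levels to \eqref{eq:est2} are independent compound Poisson sums. The $l$th has mean $\mu^{N_0}(\bar\kappa_l-\bar\kappa_{l-1})$. By \eqref{eq:lev} its variance is at most $CW^24^{-l}/N_l$, and its mean absolute value is at most $CW2^{-l}$. So $\widehat Z+e^{-I}$ has conditional mean $\mu^{N_0}(\bar\kappa_L)$. For $L=\infty$ this is $W$, which proves unbiasedness. In general it is within $C2^{-L}W$ of $W$, and
\[
\bbE[(\widehat Z+e^{-I}-W)^2]\le C\,\bbE[W^2]\Big(\sum_{l=1}^L\frac{4^{-l}}{N_l}+4^{-L}\Big).
\]
Since $\widehat Z-Z=(\widehat Z+e^{-I}-W)+(W-\bar Z)$, the theorem follows.
\end{proof}

\section{Proofs for Theorem \ref{th:3}}\label{app:3}

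Let $\varphi:[-1,1]^K\to[0,1]$ equal one on at least nine tenths of the volume. Divide $[-1,1]^K$ into $n=\ell^K$ equal cells. Let $\varphi_i$ be the rescaled copy of $\varphi$ on the $i$th cell, extended by zero.

\begin{lemma}\label{lem:low}
There is $c_0>0$, depending only on $m$, with the following property. Let $t\in(0,1]$, and consider the maps $\cG=\sum_{i\le n}z_i\varphi_i$ with $z_i\in\bbR^m$, $|z_i|\le t$. If an algorithm has $\COST\le nt^{-\lambda}/4$ on this family, then for some member and some solver satisfying (A1),
\[
\err\ge c_0\min\big\{1,\sqrt{\psi(t/\sigma)/n}\big\}.
\]
\end{lemma}

\begin{proof}
Let the labels $z_i$ be independent and uniform on a finite set $\mathcal Z$, chosen below. Take $\cG_\delta=0$ for $\delta\ge t$, and $\cG_\delta=\cG$ otherwise. We bound the average of $\err$ over the labels. Note that
\[
p(y)=\frac1n\sum_{i=1}^ng(y,z_i),\qquad g(y,z)=2^{-K}\int_{[-1,1]^K}\phi_\sigma(y-z\varphi(v))\,dv ,
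\]
and that $g(\cdot,z)$ is a probability density.

Fix $y$. A solve with $\delta\ge t$ reveals nothing. Any other solve costs at least $t^{-\lambda}$ and depends on one label, which we reveal to the algorithm. By Markov's inequality, with probability at least $1/2$ there remain at least $n'=\lceil n/2\rceil$ unrevealed labels. On this event select $n'$ of them, and condition on the run of the algorithm and on all other labels. The selected labels are still independent and uniform.

For any random variable $S$, independent copy $S'$ and constant $a$, one has $\bbE|S-a|\ge\frac12\bbE|S-S'|$. Put $\Delta_i(y)=g(y,z_i)-g(y,z'_i)$, where the $z_i'$ are independent copies of the labels. The $\Delta_i(y)$ are independent and symmetric, so Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\bbE|\widehat p(y)-p(y)|\ge\frac1{4n}\bbE\Big|\sum_{i\le n'}\Delta_i(y)\Big|\ge\frac cn\,\bbE\Big(\sum_{i\le n'}\Delta_i(y)^2\Big)^{1/2}.
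\end{equation}
We also use that a binomial variable $X$ with mean $v\ge1/4$ satisfies, by H\"older's inequality,
\begin{equation}\label{eq:bin}
\bbE\sqrt X\ge v^{3/2}(\bbE[X^2])^{-1/2}\ge\sqrt{v/5}.
\end{equation}
Choose $r_m$ with $\mathbb P(|\xi|\le r_m)\ge0.9$.

\medskip\noindent\textbf{The case $t\le3r_m\sigma$.} Take $\mathcal Z=\{0,te_1\}$. The two densities give the half-space $\{y_1>0\}$ masses which differ by at least $0.9\,\mathbb P(0<\xi_1<t/\sigma)\ge ct/\sigma$. This bounds their $L^1$ distance from below. The number of $i\le n'$ with $z_i\ne z'_i$ is binomial with mean $n'/2$. By \eqref{eq:bin}, the integral of \eqref{eq:khin} is at least $ct/(\sigma\sqrt n)\ge c'\sqrt{\psi(t/\sigma)/n}$.

\medskip\noindent\textbf{The case $t>3r_m\sigma$.} A maximal subset of the ball of radius $t$ with mutual distances greater than $2r_m\sigma$ has $q_0\ge(t/(2r_m\sigma))^m>1$ points. Let $\mathcal Z$ consist of $q=\min\{q_0,n+1\}\ge2$ of them. The balls $B_z$ of radius $r_m\sigma$ about the points $z\in\mathcal Z$ are disjoint. The density $g(\cdot,z)$ gives mass at least $0.81$ to $B_z$, and hence at most $0.19$ to any other ball.

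Let $X_z$ count the $i\le n'$ for which exactly one of $z_i,z'_i$ equals $z$. It is binomial with mean at least $n/(2q)\ge1/4$. Minkowski's inequality gives
\[
\int_{B_z}\Big(\sum_i\Delta_i^2\Big)^{1/2}dy\ge\Big(\sum_i\Big(\int_{B_z}\Delta_i\,dy\Big)^2\Big)^{1/2}\ge0.6\sqrt{X_z}.
\]
Sum over $z$ and use \eqref{eq:bin}. The integral of \eqref{eq:khin} is then at least $c\sqrt{q/n}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Take $\varepsilon_0=\min\{c_0,1/2\}$.

\medskip\noindent\textbf{Part (i).} Let $\varphi$ be smooth with compact support in the open cube. The maps of Lemma \ref{lem:low} have $C^r$ norm at most $Ct\ell^r$, so they satisfy (A2) when $n\le c_1t^{-s}$, for some $c_1>0$. Decrease $c_1$ so that $c_1<c_0^2$, and put
\[
n_t=\min\{t^{-s},\varepsilon^{-2}\psi(t/\sigma)\}.
\]
Let $A$ be a large constant, let $\varepsilon\sigma\le A^{-2}$, and let $A\varepsilon\sigma\le t\le1/A$. Since $\psi(x)/x$ is non-decreasing, $n_t\ge\min\{A^s,A\}\ge1/c_1$. So there is $n=\ell^K$ between $2^{-K}c_1n_t$ and $c_1n_t$. For this $n$ the lower bound of Lemma \ref{lem:low} exceeds $\varepsilon$. Hence $\COST>nt^{-\lambda}/4\ge cn_tt^{-\lambda}$.

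Every point of $[\varepsilon\sigma,1]$ is within a factor $A$ of such a $t$, and $n_tt^{-\lambda}$ changes by a bounded factor when $t$ does. This proves (i).

\medskip\noindent\textbf{Part (ii).} Apply Lemma \ref{lem:low} with $\varphi\equiv1$, $n=1$ and $t=A\varepsilon\sigma$, where $A>\max\{1,c_0^{-2}\}$.

\medskip\noindent\textbf{Part (iii).} Put $\lambda'=\min\{1,\lambda\}$, and fix $a\in(0,1)$ with $a\lambda<\frac12\lambda'\log2$. For $x\in\{\pm1\}^n$ let
\[
\cG^x(u)=2^{-n}\prod_{j=1}^n\frac{1+x_ju_j}2 .
\]
A non-zero derivative has $\nu\in\{0,1\}^n$ and is bounded by $2^{-n}\le\binom n{|\nu|}^{-1}\le|\nu|!\,b^\nu$. So $\cG^x$ is in the class, as is the zero map. Take
\[
I=\big(1+a+\log(1/a)\big)n,\qquad y=2^{-n}e^{-an},\qquad \sigma=y/\sqrt{2I}.
\]
Both $I$ and $\log(1/\sigma)$ are of exact order $n$. The zero map has $Z=e^{-I}$.

Under $\mu$, the variable $-\log(2^n\cG^x)$ has the Gamma law with shape $n$. On $[an,an+(2I)^{-1/2}]$ its density is at least $a^ne^{-an-1}$, and for these values $|\cG^x-y|\le\sigma$. Thus, for large $n$, the map $\cG^x$ has
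\[
Z\ge e^{-3/2}(2I)^{-1/2}a^ne^{-an}\ge10e^{-I}.
\]
By \eqref{eq:mse} and Chebyshev's inequality, $\widehat Z<2e^{-I}$ for the zero map and $\widehat Z>2e^{-I}$ for $\cG^x$, each with probability at least $8/9$.

Let the solver return $0$ when $|\cG(u)|\le\delta$, and the exact value otherwise. Run the algorithm on the zero map and on $\cG^x$ with the same random numbers. The runs agree until a solve has $\cG^x(u)>\delta$. So, for each $x$, the run on the zero map contains such a solve with probability at least $7/9$.

Now let $x$ be uniform. For fixed $u$ the mean of $\cG^x(u)$ is $4^{-n}$. The probability that $\cG^x(u)>\delta$ is zero if $\delta\ge2^{-n}$. Otherwise it is at most
\[
\min\{1,4^{-n}/\delta\}\le(4^{-n}/\delta)^{\lambda'}\le2^{-n(\lambda+\lambda')}\delta^{-\lambda}.
\]
Summing over the solves of the run on the zero map gives $\COST\ge\frac79\,2^{n(\lambda+\lambda')}$. Since $\sigma^{-\lambda}=2^{n\lambda}e^{an\lambda}(2I)^{\lambda/2}$, this exceeds $2^{n\lambda'/3}\sigma^{-\lambda}$ for large $n$.
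\end{proof}

\section{Proofs for Proposition \ref{prop:time}}\label{app:4}

A semialgebraic set has \emph{bounded complexity} if the number and degrees of its defining polynomials are bounded by constants. Its volume is written $|A|$.

\begin{lemma}\label{lem:env}
Let $A\subset[0,1]^K$ have bounded complexity and let $J\ge1$ be an integer. There is a function $g_A\ge0$, with $g_A\ge1$ almost everywhere on $A$ and $\int g_A\le C(|A|+2^{-J})$, which can be evaluated, integrated and sampled in $\cO(J^K)$ operations.
\end{lemma}

\begin{proof}
We use induction on $K$; for $K=0$ take the indicator of $A$. For $w\in[0,1]^{K-1}$ the fibre $A_w$ is a union of at most $C_1$ intervals and points, which are found by root finding. Let $\ell(w)$ be the length of the longest interval. For $0\le i<J$ put
\[
A_i=\{w:2^{-i-1}<\ell(w)\le2^{-i}\}.
\]
These sets are defined by first order formulas of bounded size. By the Tarski--Seidenberg theorem \cite{bpr} the quantifiers can be eliminated once and for all, with the coefficients of $A$ and the number $2^{-i}$ as free variables. So each $A_i$ has bounded complexity, and its description takes $\cO(1)$ operations.

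Let $q_w$ be the uniform density on $A_w$, or on $[0,1]$ if $|A_w|=0$. Put
\[
g_A(w,x)=C_1\Big(2^{-J}+\sum_{i<J}2^{-i}g_{A_i}(w)\Big)q_w(x).
\]
As $|A_w|\le C_1\ell(w)$, we have $g_A\ge1$ almost everywhere on $A$. The bound on the integral follows from $\sum_i2^{-i}|A_i|\le2|A|$. The function is a mixture of $J+1$ terms to which the induction hypothesis applies, and this gives the operation count.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Use the parameters of Corollary \ref{cor:hol} with accuracy $\varepsilon/3$. Return $0$ if $|y|>R$, with $R$ as in the proof of Corollary \ref{cor:exp}. Let $J=\lceil m\log_2(2/\sigma)\rceil$. On each interpolation cell $Q$ the surrogate $F_0$ is a polynomial of bounded degree, so the sets
\[
A_{Q,j}=\{u\in Q:\ j\le|F_0(u)-y|^2/(2\sigma_0^2)<j+1\},\qquad 0\le j<J,
\]
have bounded complexity. Apply Lemma \ref{lem:env} in each rescaled cell, and put
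\[
\kappa_{-1}=(2\pi\sigma_0^2)^{-m/2}\Big(e^{-J}+\sum_Q\sum_{j<J}e^{-j}g_{A_{Q,j}}\Big).
\]
Then $\kappa_{-1}\ge\kappa_0$ almost everywhere, and $\mu(\kappa_{-1})\le C(1+\mu(\kappa_0))$. There are at most $C\Psi$ cells. After tabulating the masses of the terms, each draw from $\kappa_{-1}\mu$ and each evaluation of $\kappa_{-1}$ takes polylogarithmic time.

Start the sampler of Section \ref{sec:smc} at level $-1$ with $N_{-1}$ particles, which requires no further solves. The bounds on the terms of \eqref{eq:tele} are unchanged. There is one new term, whose mean absolute value is at most
\[
N_{-1}^{-1/2}\mu(\kappa_{-1})^{1/2}\mu(\kappa_\infty^2/\kappa_0)^{1/2}.
\]
By Cauchy--Schwarz and Lemma \ref{lem:chi}, its integral over $|y|\le R$ is at most $\varepsilon/3$ when
\[
N_{-1}=\big\lceil CR^m\varepsilon^{-2}(1+\psi(\delta_0/\sigma))\big\rceil\le C'R^m(\varepsilon^{-2}+\Psi).
\]
Each particle of a later level is charged for a solve, and resampling adds a logarithmic factor. This gives the stated time.
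\end{proof}

\end{document}
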